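# On the generic failure of Benders Decomposition with feasibility cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benders Decomposition is known to fail on a particular convex nonlinear program with infeasible subproblems. It is shown that such failure is typical and that better feasibility cuts do not remove it. The setting is exact arithmetic, with a linear master problem solved to a vertex and optimality cuts taken only at feasible points.

For strictly convex constraints, the usual cuts and almost every linear term in the objective, the method never recovers from its first infeasible subproblem. For analytic constraints, a small random perturbation of the objective and a Baire generic linear term, no choice of valid linear feasibility cuts gives convergence when the solution is held by a curved part of the induced feasible set and moves with the linear term. For smooth value functions this condition is exact, if warm starts are allowed. Under local curvature bounds and with sufficiently many complicating variables, the method fails unless it lands exactly on the solution.

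**Keywords:** Nonlinear Programming, Benders Decomposition, Feasibility Cuts, Generic Properties, Bundle-based Decomposition.

## 1 Introduction

This paper asks whether feasibility cuts can make Benders Decomposition converge on convex Nonlinear Programming (NLP) problems. Grothey, Leyffer and McKinnon [9] gave an example with one complicating variable in which they do not. They proposed a feasibility restoration, which extracts objective information from infeasible subproblems. Their work leaves open whether the example is exceptional, and whether stronger feasibility cuts could replace the restoration.

To make "exceptional" precise, the problem is embedded in the family

$$(P_a)\quad\begin{cases}\underset{x,y}{\text{minimize}} & f(x,y)+a^Ty\\ \text{subject to} & c(x,y)\le 0\\ &(x,y)\in X\times Y,\end{cases}$$

where $y\in\mathbb R^n$ are the complicating variables and $a\in\mathbb R^n$. This is a standard way to study typical behaviour (e.g. [2]). The standing assumptions are essentially those of [9].

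**A1** $f$ and $c$ are convex and of class $C^2$.

**A2** $X$ and $Y$ are polytopes, and $Y$ has interior points.

**A3** Some point of $X\times Y$ satisfies $c<0$.

The induced feasible set and the value function are

$$D=\{y\in Y: c(x,y)\le0\text{ for some }x\in X\},\qquad v(y)=\min\{f(x,y):x\in X,\ c(x,y)\le 0\}.$$

The set $D$ is compact and convex, and it has interior points by **A3**. The function $v$, set to $+\infty$ outside $D$, is convex and lower semicontinuous. Let $v^*(a)$ be the minimum of $v(y)+a^Ty$, and let $y^*(a)$ be the minimizer when it is unique.

Let $D_1\subset D$ be the set of points at which the subproblem solver returns multipliers. At $z\in D_1$ these give a subgradient $w(z)\in\partial v(z)$ and the optimality cut

$$\ell_z(y)=v(z)+w(z)^T(y-z).$$

The subproblem does not involve $a$, so $w$ is taken to be a fixed Borel function on a fixed Borel set $D_1$. For a finite set $H\subset D_1$ put $m_H=\max_{z\in H}\ell_z$. The master problem is

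$$(M^k)\quad\begin{cases}\underset{\eta,y}{\text{minimize}} & \eta+a^Ty\\ \text{subject to} & \eta\ge\ell_z(y),\ \forall z\in H\\ & y\in\Pi^k,\end{cases}$$

where the polytope $\Pi^k$ represents the feasibility cuts.

**Benders Decomposition with Arbitrary Feasibility Cuts**

> *Initialization:* Given a finite nonempty start set $H_0\subset D_1$, set $H=H_0$ and $k=1$.
>
> **REPEAT**
>
> 1. Choose any polytope $\Pi^k$ with $D\subset\Pi^k\subset Y$.
> 2. Find an optimal vertex of $(M^k)$, giving an iterate $y^{(k)}$ and a lower bound $L^k$.
> 3. **IF** $y^{(k)}\in D_1$ **THEN** add $y^{(k)}$ to $H$.
> 4. Increase $k$ by one.

Any sequence produced in this way is called a *run*. The choice of $\Pi^k$ may use full knowledge of the problem and its solution. It includes supporting hyperplanes [15] and any finite number of cuts per iteration. The start set is fixed unless stated otherwise.

The upper bound $U^k$ is the best objective value at the feasible points seen so far. A run *converges* if $L^k\to v^*(a)$ and $y^{(k)}\to y^*(a)$. It *stalls* if

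$$\sup_k L^k<v^*(a)<\inf_k U^k .$$

A vector $a$ is *rigid* if one point of $D$ is optimal for all vectors near $a$, as happens at a vertex of a linear program. A set is of *first category* if it is a countable union of nowhere dense sets.

The convergence theorems of Geoffrion [8] and of Flippo and Rinnooy Kan [7] require feasible subproblems or a finiteness condition. Guigues [10] treats infeasible subproblems in linear programs, and Zhang and Sun [17] avoid them by an exact penalty. The failures described by Sahinidis and Grossmann [14] are caused by nonconvexity. The closest negative result is the example of [9], which concerns one problem and one kind of feasibility cut.

Section 2 shows that the behaviour of that example occurs for all strictly convex problems and almost every non-rigid $a$, as soon as an infeasible subproblem is met. Section 3 treats arbitrary cuts. Theorem 3.1 proves generic failure for analytic constraints when a curved part of $D$ holds the solution. It requires either strictly convex data or a small random perturbation of the objective. Theorem 3.2 gives the converse for smooth value functions, and Theorem 3.3 replaces genericity by a condition on dimension and curvature.

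## 2 Stalling of the bounds

The best that feasibility cuts can achieve is described by the ideal master problem

$$(I_H)\qquad L_H(a)=\min_{y\in D}\ m_H(y)+a^Ty .$$

A point $y\in D$ solves $(I_H)$ exactly when $a$ lies in the closed convex set

$$A(H,y)=-\big(\partial m_H(y)+N_D(y)\big),$$

where $N_D$ denotes the normal cone. If $r$ cuts are active at $y$, then

$$\dim A(H,y)\le r-1+\dim N_D(y). \tag{1}$$

Call $y$ a *corner* of $H$ if $A(H,y)$ has interior points.

A *chain* for $a$ is a finite or infinite sequence $H_0,H_1,\dots$ with $H_{j+1}=H_j\cup\{z_j\}$. Here $z_j\in D_1\setminus H_j$ is a corner of $H_j$ and $a\in A(H_j,z_j)$. Let $\mathcal H$ be the family of all sets which occur in a chain for some $a$.

**Lemma 2.1** In any run, $L^k\le L_H(a)$, and every feasible iterate solves $(I_H)$ and is a corner of the current set $H$. The successive sets $H$ therefore form a chain. Each $H$ has countably many corners, and $\mathcal H$ is countable.

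**Proof:** The inequality follows from $D\subset\Pi^k$. A vertex of $(M^k)$ has a full-dimensional normal cone, so it is optimal for a set of vectors $a'$ with nonempty interior. If it lies over $D$, then it solves $(I_H)$ for all of these vectors, including $a$. Hence it is a corner.

Every solution of $(I_H)$ is a supergradient of the concave function $L_H$. On the interior of $A(H,y)$ this function is affine with gradient $y$. Distinct corners thus give disjoint open sets, so there are countably many. Induction on the length of a chain shows that $\mathcal H$ is countable. $\square$

Note that $\mathcal H$ depends neither on $a$ nor on the feasibility cuts.

**Lemma 2.2** Let $v$ be strictly convex on $D$.

(i) If $L_H(a)=v^*(a)$, then $y^*(a)\in H$.

(ii) There is a set $Z$ of measure zero and first category with the following property. If $a\notin Z$ is not rigid, then $y^*(a)$ is neither a member nor a corner of any $H\in\mathcal H$. For such $a$, every run which visits only finitely many feasible points stalls.

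**Proof:** (i) The hypothesis gives $m_H(y^*)=v(y^*)$, so some $\ell_z$ with $z\in H$ touches $v$ at $y^*$. Strict convexity implies $z=y^*$.

(ii) There are countably many members and corners $z$. Each is optimal exactly for $a\in-\partial v(z)$, and the interior points of this closed convex set are rigid. Let $Z$ be the union of the boundaries of these sets. The last claim follows from (i) and Lemma 2.1. $\square$

The usual feasibility cut $0\ge v_0+w_0^T(y-\hat y)$ is obtained at an infeasible $\hat y$ by minimizing a weighted constraint violation, as in [9]. If $\hat x$ is the minimizer, the Kuhn-Tucker conditions provide $\lambda\ge0$, $\lambda\neq0$, such that

$$v_0+w_0^T(y-\hat y)\le\lambda^T\left[c(\hat x,\hat y)+\nabla c(\hat x,\hat y)^T\begin{pmatrix}x-\hat x\\ y-\hat y\end{pmatrix}\right]\quad\text{on }X\times Y. \tag{2}$$

**Theorem 2.1** Let every component of $c$ be strictly convex, and let each $\Pi^k$ be defined by $Y$ and usual cuts. Then no feasibility cut is active at a point of $D$. For almost every $a$, an infeasible iterate is followed by infeasible iterates only. If $f$ is strictly convex as well, then for almost every non-rigid $a$ every run with an infeasible iterate stalls.

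**Proof:** Let $(x,y)$ be feasible. Then $y\ne\hat y$, so the right-hand side of (2) is strictly less than $\lambda^Tc(x,y)\le0$. This proves the first claim.

For fixed $H$, the minimizer of $m_H(y)+a^Ty$ over $Y$ is unique unless $a$ lies on one of finitely many hyperplanes. Discard these hyperplanes for all $H\in\mathcal H$.

Suppose that $y^{(k)}$ is infeasible and that $z$ is the first feasible iterate after it. Both are computed with the same $H$. No feasibility cut is active at $z$, so by convexity $z$ minimizes $m_H(y)+a^Ty$ over $Y$. Since $z\in\Pi^k$, the point $y^{(k)}$ is at least as good, which contradicts uniqueness.

The last claim follows from Lemma 2.2, because $v$ inherits strict convexity from $f$. $\square$

**Remark 2.1** Any problem satisfying **A1**-**A3** becomes strictly convex when a small multiple of $\|(x,y)\|^2$ is added to each function. If the method starts from one feasible point with $\Pi^1=Y$, its first iterate is a vertex of $Y$. If all vertices of $Y$ are infeasible, then for almost every $a$ no second optimality cut is ever generated.

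### 2.1 An example with the best possible cuts

Theorem 2.1 rests on the fact that the usual cuts miss $D$, which suggests using cuts that touch it. The following example shows a second obstruction. For $\kappa>0$ and $0<s<1$ consider

$$(E)\quad\begin{cases}\text{minimize} & x_1^2+(x_1-y_1)^2-(1+\kappa)s\,y_1+\kappa y_2\\ \text{subject to} & x_2^2+(x_2-y_1)^2\le y_2\\ & x\in[-1,1]^2,\quad y\in[0,1]\times[-1,1].\end{cases}$$

Here $a=(-(1+\kappa)s,\kappa)$, $v(y)=y_1^2/2$ and $D=\{y\in Y:y_2\ge y_1^2/2\}$. The solution has $y_1=s$. Zero is a multiplier of every feasible subproblem, giving $w(y)=(y_1,0)$. Take $H_0=\{(0,0),(1,\frac12)\}$.

**Lemma 2.3** Let $s$ not be a dyadic rational and put $\beta=\kappa/(2+2\kappa)$. If a run on $(E)$ converges, then the fractional part of $2^js$ lies in $[\beta,1-\beta]$ for all $j\ge0$. If it always lies in $(\beta,1-\beta)$, then a convergent run exists.

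**Proof:** The solution of $(I_H)$ lies on the parabola. Its first coordinate minimizes

$$m_H(t)+\tfrac12\kappa t^2-(1+\kappa)st .$$

Let $l<s<u$ be the first coordinates of the points of $H$ adjacent to $s$. The function decreases at $l$ and increases at $u$, so its minimizer lies between them.

The only corner on this arc lies over the kink $t=(l+u)/2$. It is optimal exactly when

$$l\le(1+\kappa)s-\kappa t\le u,\qquad\text{that is,}\qquad \beta\le\frac{s-l}{u-l}\le1-\beta .$$

A chain therefore performs bisection, and ends as soon as this condition fails. In that case $m_H(s)<s^2/2$, so the lower bounds stay away from the optimal value.

If the inequalities are always strict, use the tangent to the parabola at $t$ as the feasibility cut. The corner is then the unique solution of $(M^k)$, and the bisection continues indefinitely. $\square$

Almost every $s$ has arbitrarily long blocks of zeros in its binary expansion. For these $s$ no choice of feasibility cuts succeeds, although the multipliers are bounded. Convergence is possible for $s=1/3$ and $\kappa<2$, so an exceptional set cannot be avoided in general.

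## 3 Arbitrary Feasibility Cuts & Benders Decomposition

This section extends the obstruction in $(E)$ to any dimension. Theorems 3.1 and 3.2 and the lemmas leading to them use one further assumption.

**A4** $c$ is analytic near $X\times Y$, or semialgebraic.

For a face $F$ of $D$, let $N(F)$ be the normal cone at its relative interior points. Always $\dim F+\dim N(F)\le n$, and $F$ is called *flat* if equality holds. The set $D$ itself is flat, and so is every face of a polytope. The boundary points of a disc and the rulings of a circular cone are not. A point $y$ is called flat if the smallest face $F(y)$ containing it is flat.

Let $\tilde v=\sup_{z\in D_1}\ell_z$ be the envelope of all optimality cuts. For a face $F$ and any $z\in F$ define

$$L_F(a)=\inf\{\tilde v(y)+a^Ty:\ \nu^T(y-z)\le0,\ \forall\nu\in N(F)\}.$$

This is the bound given by all optimality cuts together with the feasibility cuts that touch $D$ along $F$.

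**Definition 3.1** Let $v$ be strictly convex. The vector $a$ is *curved* if it is not rigid and $L_F(a)<v^*(a)$ for every flat face $F$ containing $y^*(a)$.

Call the problem *smooth* if $v$ is the restriction to $D$ of a strictly convex $C^2$ function on a convex neighbourhood of $Y$, with $D_1=D$ and $w=\nabla v$. In this case $\tilde v$ lies between that function and its tangent plane at $y^*$, so it is differentiable at $y^*$. Also, a rigid $a$ has the flat face $\{y^*\}$. It follows that

$$a\text{ is curved}\iff\nu^*:=-\nabla v(y^*)-a\notin N(F)\ \text{ for every flat face }F\ni y^*. \tag{3}$$

For instance, if $D$ is an ellipsoid and $n\ge2$, then $a$ is curved whenever $\nu^*\ne0$.

Two situations are considered.

**(a)** $v$ and all components of $c$ are strictly convex.

**(b)** The data are arbitrary, and the objective is perturbed by
$$\phi(y)=\epsilon\|y\|^2+\sum_\alpha\xi_\alpha y^\alpha .$$

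In (b), $\epsilon>0$, the sum runs over all monomials, and the $\xi_\alpha$ are independent and uniform on $[-\epsilon_\alpha,\epsilon_\alpha]$. The $\epsilon_\alpha>0$ are any numbers so small that $\phi$ is always entire and strictly convex near $Y$. Thus $\phi$ can be arbitrarily small. The subproblems are unchanged, and $v$ and $w$ are replaced by $v+\phi$ and $w+\nabla\phi$. In both situations the value function is strictly convex.

Under **A4** the set $D$ is globally subanalytic, or *definable* for short. The following facts are used (see [3] and [4]).

* Sets described by first-order formulas in definable sets are definable, and definable sets are Borel.
* A countable definable set is finite. A definable equivalence relation has a definable set of representatives.
* Definable bijections preserve dimension. If the fibres of a definable surjection have dimension at least (at most) $d$, then the dimension of the domain exceeds that of the image by at least (at most) $d$.
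* A definable subset of $\mathbb R^R$ of dimension less than $R$ has measure zero.

Corners and the sets $A(H,y)$ make sense for any finite list of affine functions in place of the cuts of $H$.

**Lemma 3.1** Every such list has finitely many corners, and $D$ has finitely many flat faces.

**Proof:** The corners form a definable set, which is countable as in Lemma 2.1.

For a flat face $F$, the set $\operatorname{ri}F+\operatorname{ri}N(F)$ is open, and its points have their nearest point of $D$ in $\operatorname{ri}F$. These sets are disjoint, so there are countably many flat faces. The relation $F(y)=F(y')$ on flat points is definable, so it has finitely many classes. $\square$

A list of affine functions with maximum $m$ is called *regular* if the following holds. Whenever $m$ is affine on a nontrivial segment in $D$ and

$$\dim\big(\partial m(y)+N_D(y)\big)\ge n-1$$

at its midpoint $y$, the point $y$ is flat.

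Regularity prevents the solution of $(I_H)$ from jumping between corners along a curved part of the boundary. The next lemma is similar in spirit to the theorem of Ewald, Larman and Rogers [5] on segments in convex surfaces.

**Lemma 3.2** For each $r$, almost every list of $r$ affine functions is regular.

**Proof:** Identify the lists with $\mathbb R^R$, where $R=r(n+1)$. For $0\le q\le n$ let

$$W_q=\{(y,y'):\ y\in D\text{ is not flat},\ \dim N_D(y)=q,\ y'\in F(y),\ y'\ne y\}.$$

The map $(y,\nu)\mapsto y+\nu$ is a bijection from the graph of $N_D$ to $\mathbb R^n$. Hence the points with $\dim N_D(y)=q$ form a set of dimension at most $n-q$. If such a point is not flat, then $\dim F(y)\le n-q-1$. Therefore

$$\dim W_q\le2(n-q)-1 .$$

Fix a nonempty index set $I$ with $|I|\ge n-q$. Let $\Sigma$ consist of the triples (list, $y$, $y'$) such that $(y,y')\in W_q$ and the functions indexed by $I$ agree at $y$ and agree at $y'$. For fixed $y\neq y'$ these are $2(|I|-1)$ independent linear conditions on the list. Thus

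$$\dim\Sigma\le R+2(n-q)-1-2(n-q-1)=R+1 .$$

The lists whose fibre in $\Sigma$ has dimension at least two therefore form a set of dimension at most $R-1$, which has measure zero.

Now take an irregular list, with its segment and midpoint $y$. Let $I$ be the active set at $y$ and $q=\dim N_D(y)$. By (1), $|I|\ge n-q$. Each active function equals $m$ on the whole segment, because $m$ is affine there. All interior points of the segment have the same smallest face, so each pair of distinct interior points lies in the fibre of this list. That fibre has dimension at least two. As there are finitely many pairs $(q,I)$, the lemma follows. $\square$

**Lemma 3.3** In situation (a), and with probability one in situation (b), the cuts of every $H\in\mathcal H$ form a regular list.

**Proof:** In (a), the midpoint $y$ of a nontrivial segment in $D$ admits an $x\in X$ with $c(x,y)<0$. Then $D$ coincides with the polytope $Y$ near $y$, so $y$ is flat.

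In (b), order the corners of each list lexicographically. The $i$-th corner is a definable, hence Borel, partial function of the list. A member of $\mathcal H$ is specified by the indices of the corners that were added to $H_0$. There are countably many index sequences, so fix one, leading to $r$ distinct points in total. Only the event on which these points exist and lie in $D_1$ is relevant.

Fix all coefficients of $\phi$ of degree above $2r-1$, and let $\xi$ be the vector of the remaining ones. By Fubini's theorem it suffices to show that the $\xi$ which give an irregular list have Lebesgue measure zero. For this purpose $\xi$ may be given the standard Gaussian distribution, since the construction of the list does not require convexity of $\phi$.

Reveal the cuts one at a time. Each point $z$ is fixed in advance or is a Borel function of the cuts already revealed. By induction, the conditional law of $\xi$ is a nondegenerate Gaussian on the affine subspace on which $\phi$ has the revealed values and gradients at the earlier points $z'$.

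For any affine $p$, the polynomial
$$p(y)\prod_{z'}\|y-z'\|^2$$
has degree at most $2r-1$ and vanishes with its gradient at every $z'$. Its value and gradient at $z$ can be prescribed freely. The new cut therefore has a conditional density. It follows that the law of the whole list is absolutely continuous, and Lemma 3.2 applies. $\square$

The last lemma is Kelley's classical argument [12].

**Lemma 3.4** Let $v$ be strictly convex and $w$ bounded. Suppose that $z_j\in D_1$ solves $(I_{H_j})$ and $H_{j+1}=H_j\cup\{z_j\}$ for all $j$. Then $z_j\to y^*(a)$ and $L_{H_j}(a)\to v^*(a)$.

**Proof:** There is a constant $C$ such that, for $i<j$,

$$v^*(a)\ge L_{H_j}(a)\ge v(z_i)+a^Tz_i-C\|z_j-z_i\| .$$

Apply this to consecutive members of any convergent subsequence. By lower semicontinuity its limit is optimal, and the nondecreasing bounds tend to $v^*(a)$. $\square$

The main result can now be proved.

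**Theorem 3.1** Assume **A1**-**A4**. The following hold in situation (a), and with probability one in situation (b).

(i) For all curved $a$ outside a set of first category, no run converges, whatever feasibility cuts are used.

(ii) If $w$ is bounded, then for all curved $a$ outside a set of first category every run stalls. Moreover, each open set of curved vectors has an open dense subset on which every run generates only finitely many distinct optimality cuts.

**Proof:** By Lemma 3.3 every $H\in\mathcal H$ may be assumed regular. Let $S$ be the set of curved $a$ which have an infinite chain with

$$z_j\to y^*(a)\quad\text{and}\quad L_{H_j}(a)\to v^*(a),$$

and fix one such chain for each $a\in S$. If $a\notin Z$ is curved and has a convergent run, then $a\in S$ by Lemmas 2.1 and 2.2. For (i) it therefore suffices to show that $S$ is of first category.

Let $H\in\mathcal H$, and let $U$ be an open ball with rational centre and radius. Define $S(H,U)$ as the set of $a\in S$ such that

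* the chain of $a$ contains $H$,
* all points added after $H$ lie in $U$, and
* $L_F(a)<L_H(a)$ for every flat face $F$ which meets $U$.

These countably many sets cover $S$. Indeed, the flat faces are closed and finite in number, so a ball $U\ni y^*(a)$ can be chosen to meet only those containing $y^*(a)$. Since $a$ is curved, any sufficiently late member of its chain then serves as $H$.

Suppose that some $S(H,U)$ is dense in an open ball $B$. Each $L_F$ is an infimum of affine functions, hence upper semicontinuous, while $L_H$ is continuous. After shrinking $B$ about a point of $S(H,U)$,

$$L_F<L_H\ \text{ on }B\quad\text{for every flat face }F\text{ meeting }U. \tag{4}$$

We show by induction that all $a\in S(H,U)\cap B$ have the same chain from $H$ onwards. Assume that all these chains contain $H'\supset H$. Then the closed sets $A(H',z)$, where $z$ ranges over the finitely many corners of $H'$ in $U$, cover a dense subset of $B$. Hence they cover $B$. On $B$, the function $L_{H'}$ is thus the minimum of the finitely many affine functions $a\mapsto m_{H'}(z)+a^Tz$.

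Suppose that $L_{H'}$ is not affine on $B$. Then two of its regions of linearity share an $(n-1)$-dimensional set $\Gamma\subset B$. For $a\in\Gamma$ two distinct corners in $U$ are optimal, and so is the segment between them. Consequently $m_{H'}$ is affine on this segment, and its midpoint $\bar y\in U$ satisfies $A(H',\bar y)\supset\Gamma$. By regularity, $F=F(\bar y)$ is flat.

Take $a\in\Gamma$ and write $-a=g+\nu$ with $g\in\partial m_{H'}(\bar y)$ and $\nu\in N(F)$. Every $y$ with $\nu^T(y-\bar y)\le0$ satisfies

$$\tilde v(y)+a^Ty\ \ge\ m_{H'}(y)+a^Ty\ \ge\ L_{H'}(a)-\nu^T(y-\bar y)\ \ge\ L_H(a).$$

Thus $L_F(a)\ge L_H(a)$, which contradicts (4).

So $L_{H'}$ is affine on $B$, and its gradient is the only solution of $(I_{H'})$ for each $a\in B$. All the chains add this same point, which completes the induction.

The common chain has a single limit point. This point is optimal for a dense subset of $B$, hence for all of $B$. Every vector in $B$ is then rigid, although $B$ meets $S$. This contradiction shows that each $S(H,U)$ is nowhere dense and proves (i).

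For (ii), let $C_j$ be the set of $a$ which have a chain with $j$ added points. By Lemma 3.1 it is a finite union of closed sets, so $C=\bigcap_jC_j$ is closed. Each $a\in C$ has an infinite chain by König's lemma. By Lemma 3.4 the curved vectors of $C$ therefore lie in $S$.

Outside $C$, every run has finitely many distinct optimality cuts. By Lemmas 2.1 and 3.1 it then visits finitely many feasible points. The two claims now follow from Lemma 2.2 and Baire's theorem. $\square$

For smooth problems the obstruction is exact, provided that the method may be warm started.

**Theorem 3.2** In the setting of Theorem 3.1, let the problem be smooth. For all $a$ outside a set of first category, a convergent run from some finite start set of rational points exists if and only if $a$ is not curved. In situation (b) this holds with probability one.

**Proof:** There are countably many such start sets, so necessity follows from Theorem 3.1.

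Let $a$ not be curved. By (3), $y^*\in F$ and $\nu^*\in N(F)$ for some flat face $F$. The convex set $F\times N(F)$ has dimension $n$. The image of its relative boundary under the Lipschitz map $(y,\nu)\mapsto-\nabla v(y)-\nu$ is a countable union of compact null sets, hence of first category. After discarding these images, $y^*\in\operatorname{ri}F$ and $\nu^*\in\operatorname{ri}N(F)$.

Choose finitely many $\nu_i\in N(F)$ whose convex hull is a relative neighbourhood of $\nu^*$, and put

$$\Pi=\{y\in Y:\ \nu_i^T(y-y^*)\le0,\ \forall i\}.$$

Then $y^*$ is the only minimizer of $\tilde v(y)+a^Ty$ over $\Pi$. Off the affine hull of $F$ this follows from $\nu^{*T}(y-y^*)<0$. On that hull it follows from the strict convexity of $v$ near $y^*$.

As $H_0$ becomes dense in $D$, the functions $m_H$ with $H\supset H_0$ tend to $\tilde v$ uniformly on bounded sets. The master solutions $y$ over $\Pi$ then tend to $y^*$, and the subgradients of $m_H$ at $y$ tend to $\nabla v(y^*)$.

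For sufficiently dense $H_0$, the cone $N_\Pi(y)$ is therefore a face of $N_\Pi(y^*)\subset N(F)$ which contains a vector close to $\nu^*$. Such a vector is relatively interior, so the face is the whole cone. Thus $y-y^*$ is orthogonal to $N(F)$. Since $F$ is flat and $y$ is close to $y^*$, it follows that $y\in F$.

With $\Pi^k=\Pi$ all iterates are therefore feasible, and Lemma 3.4 gives convergence. $\square$

When there are many complicating variables, neither **A4** nor a perturbation is needed. Absorb $a$ into $f$, let $v$ be strictly convex, and assume the following on an open ball $U$ about $y^*$.

**B1** On $U\cap D$, $v$ agrees with a convex function $\bar v$ on $U$ whose gradient has Lipschitz constant $h>0$. The cuts taken in $U$ are tangent planes of $\bar v$.

**B2** For $g$ in a ball about $g^*=\nabla\bar v(y^*)$, the minimizer of $g^Ty$ over $D$ is unique and depends on $g$ with Lipschitz constant $\rho$.

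**B3** The normal cones of $D$ at points of $U$ have dimension at most $q$.

The number $\chi=\max(1,h\rho)$ compares the curvature of the objective with that of the boundary.

**Theorem 3.3** Assume **A1**-**A3**, **B1**-**B3**, that $v$ is strictly convex, and that

$$n-q>4\chi\ln(1+16\chi^2).$$

Then, for any start set and any feasibility cuts, $\sup_kL^k<v^*$ unless an optimality cut is taken exactly at $y^*$.

**Proof:** Suppose that no cut is taken at $y^*$ and that $\sup_k L^k=v^*$. By Lemma 2.2(i) the chain of the run is infinite. Put

$$L_j=L_{H_j},\qquad\Delta_j=v^*-L_j,\qquad G_j=v(z_j)-L_j .$$

Then $0<\Delta_j\le G_j$ and $\Delta_j\to0$.

The first step is to localize the active cuts. If $y\to y^*$ in $D$ and $v(y)-\ell_z(y)\to0$ along some sequence of pairs $(y,z)$, then $z\to y^*$. Indeed, $v-\ell_z$ tends to zero uniformly on the segments $[y,z]$. If $z$ stayed away from $y^*$, then $v$ would be affine on a nontrivial limit segment in $U\cap D$.

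Since $m_{H_j}(y^*)\ge L_j$, this applies to the cuts which attain $m_{H_j}(y^*)$. They therefore converge to $v^*+g^{*T}(y-y^*)$. Their values at $z_j$ are below $v^*$, so **B2** gives $z_j\to y^*$. Hence $G_j\to0$, and all cuts active at $z_j$ also come from points tending to $y^*$. In particular, the indices of these points tend to infinity.

Let $j$ be large. By optimality, $z_j$ minimizes over $D$ a convex combination $\bar\ell$ of the active cuts, with slope $\bar g$. The concave function $g\mapsto\min_{y\in D}g^T(y-z_j)$ vanishes with its gradient at $\bar g$. By **B2**, every affine $\ell$ with slope $g$ near $g^*$ therefore satisfies

$$\min_D\ell\ \ge\ \ell(z_j)-\tfrac\rho2\|g-\bar g\|^2 . \tag{5}$$

If $\ell$ is an active cut or $\bar\ell$, then $\ell\le\bar v$ on $U$ and $\ell(z_j)=L_j$. Evaluating $\bar v-\ell$ at $z_j+(g-\nabla\bar v(z_j))/h$ and using **B1** gives

$$\|g-\nabla\bar v(z_j)\|^2\le2hG_j. \tag{6}$$

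The next step is the estimate used for conditional gradient methods on strongly convex sets [13]. Apply (5) to $(1-\tau)\bar\ell+\tau\ell_{z_j}$ with $\tau=1/(2\chi)$, and use (6) for $\bar\ell$. This yields

$$L_{j+1}\ge L_j+\tau G_j-\chi\tau^2G_j=L_j+\frac{G_j}{4\chi}.$$

Consequently

$$G_j\le4\chi\Delta_j\qquad\text{and}\qquad\Delta_{j+1}\le e^{-1/(4\chi)}\Delta_j. \tag{7}$$

Now let the cut taken at $z_i$, where $i<j$, be active at $z_j$. By (6), its slope is within $\sqrt{8hG_j}$ of $\bar g$. By (5),

$$L_{i+1}\ge\min_D\ell_{z_i}\ge L_j-4\chi G_j .$$

Since $i$ is large as well, (7) gives

$$\Delta_{i+1}\le(1+16\chi^2)\Delta_j\le(1+16\chi^2)\,e^{-(j-i-1)/(4\chi)}\Delta_{i+1}.$$

Thus $j-i-1\le K:=4\chi\ln(1+16\chi^2)$, and at most $K+1$ cuts are active. By (1), $\dim A(H_j,z_j)\le K+q<n$. This contradicts the fact that $z_j$ is a corner. $\square$

**Remark 3.1** Let $D$ be the unit ball and $v(y)=\frac12\|y-b\|^2$ with $\|b\|>2$, and use tangent planes as cuts. Then $\chi=q=1$, and the theorem applies for every $n\ge13$.

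### 3.1 Consequences for bundle-based decomposition

It is argued in [9] that bundle schemes also need a feasibility restoration. The following result makes this precise for the usual cuts and Euclidean stabilization.

Consider a scheme started at a single point $y^{(0)}\in D_1$. At each iteration it chooses a centre $\hat y$ among its feasible iterates, a nonempty set of its optimality cuts, and any set of usual feasibility cuts. It then solves a proximal, trust-region or level projection problem in the Euclidean norm. The parameters may be chosen by any rule.

**Theorem 3.4** Let the components of $c$ be strictly convex and $D\subset\operatorname{int}Y$. Assume **B1** at a solution $y^*$ with $g^*\ne0$. If $r=\|y^{(0)}-y^*\|$ is sufficiently small, then every feasible iterate lies within $6hr^2/\|g^*\|$ of the line $y^{(0)}+\mathbb Rg^*$.

**Proof:** Put $e=-g^*/\|g^*\|$ and $\theta=6hr/\|g^*\|$. Take $r$ so small that $\theta\le1$ and the ball of radius $3r$ about $y^*$ lies in $U$. Let

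$$\mathcal K=\{u:\ \|u-(e^Tu)e\|\le\theta\,e^Tu\}.$$

Assume inductively that all feasible iterates so far lie in this ball and in $y^{(0)}+\mathcal K$. Any convex combination $\bar g$ of their slopes is within $3hr$ of $g^*$. Hence $\bar g\neq0$ and $-\bar g\in\mathcal K$.

At the next feasible iterate $y$, neither a feasibility cut (Theorem 2.1) nor a constraint of $Y$ is active. For each of the three master problems, the Kuhn-Tucker conditions then give $y=\hat y-t\bar g$ with $t\ge0$. So $y\in y^{(0)}+\mathcal K$.

Feasibility implies $e^T(y-y^*)\le0$, and therefore $e^T(y-y^{(0)})\le r$. Thus $y$ is within $\theta r$ of the line and within $(1+\sqrt2)r<3r$ of $y^*$. $\square$

The feasible iterates can therefore approach $y^*$ only if the starting point lies in a cusp of width $O(r^2)$ about the normal line at $y^*$. No rule for the trust-region radius or proximal parameter gives even local convergence.

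### 3.2 Scope of the results

1. The restriction to vertex solutions costs nothing if $\Pi^k$ is determined by the earlier iterates alone. Only countably many master problems can then be reached through vertices, and all have unique solutions for $a$ outside countably many hyperplanes.

2. The results do not apply to methods which obtain objective information at infeasible iterates. These include the restoration of [9], exact penalties [17], and cuts which separate $(y,\eta)$ from the epigraph of $v$ [6, 11]. A positive feasibility tolerance also belongs here, since it amounts to solving a relaxed subproblem. Methods which solve subproblems away from the master solution, such as [1], are likewise not covered. Theorem 3.1 shows that on generic curved problems some change beyond the choice of valid feasibility cuts is necessary.

3. The master problem is the linear one of [9]. Master problems with nonlinear cuts, which are allowed in [8], have not been analysed.

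4. The exceptional set has measure zero in Theorem 2.1 and in example $(E)$. In Theorem 3.1 it is only shown to be of first category. Whether it always has measure zero remains open.
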